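# Rank-One Decomposition for Two Lie Algebras of Hermitian Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhang showed that a positive semidefinite Hermitian matrix is a sum of rank-one terms on which two given Hermitian forms are constant. This paper replaces the two forms by two Lie algebras of forms, of arbitrary dimensions. If both algebras satisfy certain trace identities, weighted by a common invertible normal matrix that commutes with them, then one vector reproduces the trace of every form in either algebra. As a consequence, a positive semidefinite matrix of rank $r$ is a sum of $N$ terms of rank at most one, for any $N\ge r$, such that each term takes the average value of its own, arbitrarily prescribed, Hermitian form. We also obtain simultaneous decompositions coupled by arbitrary unitary matrices along a bipartite graph, under a scalar power-sum condition. Finally, for complex SDP problems whose constraints lie in two Lie algebras after normalization at an optimal solution, we give rank bounds that do not involve the number of constraints. The proofs are topological and do not provide an algorithm.

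**Keywords:** matrix rank-one decomposition, Hermitian forms, low rank solutions, tight frames, equivariant localization.

**MSC subject classification:** 90C20, 90C22, 15B57, 55N30.

## 1 Introduction

The aim of this paper is to carry the rank-one decomposition technique from a few quadratic constraints to arbitrarily many. Sturm and Zhang [17] decomposed a real positive semidefinite matrix into rank-one terms on which one given quadratic form is constant. Huang and Zhang [13] showed that two forms can be handled over the complex numbers, and deduced exact SDP relaxations and rank bounds. Ai, Huang and Zhang [2] added a third form on all but two of the terms, and He, Jiang and Zhu [11] treated four forms over the quaternions. In these results the number of forms is bounded by an absolute constant, and every term is tested against the same forms.

The Pauli matrices show that three arbitrary Hermitian forms are too many. Our main result, Theorem 2.1, shows that the number two can nevertheless count whole *families* of forms, each closed under commutators, provided that an explicit algebraic condition holds. Here is one consequence. If $Z\succeq0$ has rank $r$, if $N\ge r$, and if $A_1,\dots,A_N$ are any Hermitian matrices, then there is a decomposition
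$$Z=\sum_{j=1}^N z_jz_j^{\rm H}\quad\text{with}\quad z_j^{\rm H}A_jz_j=\frac{A_j\bullet Z}{N},\quad j=1,\dots,N.$$
Each $A_j$ may even be replaced by a family of matrices that commute relative to $Z$. For $N=r$ this imposes as many equations as the decomposition has degrees of freedom.

The closest earlier results come from symplectic topology. For two commutative families, Theorem 2.1 is the Sinkhorn normal form of a unitary matrix. Idel and Wolf [14] derived it from the non-displaceability of the Clifford torus [5, 6]. The case of Theorem 4.3 with two vertices and $r+1$ edges follows from a theorem of Smith [16]. The intersection theorems of Entov and Polterovich [7] offer another route to Theorem 4.1, although we have not seen that consequence stated.

Our proof uses no Floer theory, but it borrows several ideas from that subject. Torus-equivariant generating functions go back to Givental [9], and twisted generating functions appear in [1]. Tamarkin [18] used sheaves on the unitary group to prove intersection theorems. Our weights play the role of the B-field in [16], and the form of our condition was suggested by Teleman's description [19] of group actions on quantum cohomology.

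The paper is organized as follows. Section 2 states the main theorem and reduces it to a statement about eigenvalues of unitary matrices, which is proved in Section 3. Section 4 derives the decomposition theorems. Section 5 treats low rank solutions of complex SDP.

**Notation.** We write $\mathcal H^n$ for the $n\times n$ Hermitian matrices, $z^{\rm H}$ for the conjugate transpose, and $A\bullet Z=\operatorname{tr}AZ$. The unitary and special unitary groups are ${\rm U}(n)$ and ${\rm SU}(n)$. The standard polynomial is
$$S_l(A_1,\dots,A_l)=\sum_{\pi}\operatorname{sgn}(\pi)A_{\pi(1)}\cdots A_{\pi(l)},$$
where $\pi$ runs over all permutations. By the Amitsur–Levitzki theorem [3], $S_l$ vanishes on $r\times r$ matrices when $l\ge2r$. Differential forms, sheaves and cohomology have complex coefficients.

## 2 A rank-one theorem for two families of Hermitian matrices

A real subspace $\mathcal A\subset\mathcal H^n$ is a *Lie family* if $i(AA'-A'A)\in\mathcal A$ for all $A,A'\in\mathcal A$. An invertible normal matrix $\Xi$ *balances* $\mathcal A$ if it commutes with every member of $\mathcal A$ and
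$$\operatorname{tr}\left(\Xi^kS_{2k+1}(A_0,\dots,A_{2k})\right)=0\quad\text{for all }k\ge1\text{ and }A_0,\dots,A_{2k}\in\mathcal A.\tag{1}$$
For example, every commutative family is balanced by $I$.

**Theorem 2.1** *Let $\mathcal A,\mathcal B\subset\mathcal H^n$ be Lie families balanced by the same matrix $\Xi$. Then there is $z\in\mathbf C^n$ such that $z^{\rm H}z=n$ and*
$$z^{\rm H}Cz=\operatorname{tr}C\quad\text{for all }C\in\mathcal A+\mathcal B.$$

Apart from sharing $\Xi$, the two families need not be related in any way.

Let $U$ be a smooth map from a manifold $Y$ to a unitary group. For $k\ge1$ put
$$c_k(U)=\left[\operatorname{tr}(U^{-1}dU)^{2k+1}\right]\in H^{2k+1}(Y).$$
We recall the classical properties of these classes [10]. They satisfy $c_k(UU')=c_k(U)+c_k(U')$; that is, they are primitive. Every primitive class of degree $2k+1$ on ${\rm U}(p)$ is a multiple of $c_k$. If $k<p$, then $c_k$ is nonzero on ${\rm SU}(p)$.

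An eigenvector $z$ of $U(y)$ is called *stationary* if $z^{\rm H}(dU)_y\,z=0$ on the tangent space at $y$. The eigenvalue is allowed to be multiple.

**Theorem 2.2** *Let $Y$ be a nonempty compact manifold without boundary, and let $U=\operatorname{diag}(U_1,\dots,U_m):Y\to{\rm SU}(n)$ be smooth and block diagonal. Suppose that there are nonzero complex numbers $\xi_1,\dots,\xi_m$ with*
$$\sum_{j=1}^m\xi_j^k\,c_k(U_j)=0\quad\text{for all }k\ge1.\tag{2}$$
*Then $U(y)$ has a stationary eigenvector for some $y\in Y$.*

**Proof of Theorem 2.1, assuming Theorem 2.2.** The Lie algebra $i\mathcal A\subset\mathfrak u(n)$ is the direct sum of its center $\mathfrak z$ and a semisimple algebra $\mathfrak s$. The connected subgroup $G_1\subset{\rm SU}(n)$ with Lie algebra $\mathfrak s$ is compact. The closure $G_0$ of
$$\{\exp(X-(\operatorname{tr}X/n)I):X\in\mathfrak z\}$$
is a torus in ${\rm SU}(n)$ that commutes with $G_1$. Define $G_0',G_1'$ from $\mathcal B$ in the same way. On $Y=G_0\times G_1\times G_0'\times G_1'$ let $U=g_0g_1g_0'g_1'$.

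All four groups commute with $\Xi$. Hence $U$ is block diagonal with respect to the eigenspaces of $\Xi$. Let $\xi_j$ be the corresponding eigenvalues. By primitivity, the left side of (2) is the sum over the four groups of the classes of $\operatorname{tr}(\Xi^k(g^{-1}dg)^{2k+1})$. This left-invariant form vanishes on the tori by commutativity, and on $G_1,G_1'$ by (1).

So there is a stationary eigenvector $z$, say $Uz=\lambda z$, and we scale it so that $z^{\rm H}z=n$. Let $X$ be the traceless part of a member of $i\mathcal A$. Then $XU$ is a directional derivative of $U$, and so $0=z^{\rm H}XUz=\lambda z^{\rm H}Xz$. If $X$ comes from $i\mathcal B$, then $UX$ is a directional derivative, and $0=z^{\rm H}UXz=\lambda z^{\rm H}Xz$. In both cases $z^{\rm H}Xz=0$, which is the assertion. $\square$

Theorem 2.1 contains the decomposition theorem of [13]. Indeed, write $Z=VV^{\rm H}$ with $V$ of full column rank $r$. Apply the theorem to the two lines spanned by $V^{\rm H}AV$ and $V^{\rm H}BV$. This gives a unit vector at which both forms equal their traces divided by $r$, and one continues in its orthogonal complement.

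The Pauli matrices show that three families are impossible, even commutative ones. The example $\mathcal A=\mathcal H^n$, $n\geq 2$, shows that balancing cannot be omitted. It is not always necessary: the purely imaginary matrices in $\mathcal H^3$ cannot be balanced, yet their forms vanish at every real vector.

## 3 Stationary eigenvectors of unitary matrices

This section proves Theorem 2.2. We construct one sheaf with two differentials, $d$ and $D$. Condition (2) produces a nonzero $D$-cohomology class. The absence of stationary eigenvectors would force the $d$-cohomology to vanish. The following lemma makes these two conclusions incompatible.

**Lemma 3.1** *Let $(K,d)$ be a bounded exact complex. Let $\iota$ have degree $-1$, and suppose that $D=d-\iota$ satisfies $D^2=0$. Then $(K,D)$, graded by parity, is exact.*

**Proof.** If $Dc=0$, the top component of $c$ is $d$-closed, so it equals $db$ for a homogeneous $b$. Then $c-Db$ is $D$-closed and has smaller top degree. The process ends because $K$ is bounded. $\square$

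Applied to a mapping cone, the lemma shows that a $d$-quasi-isomorphism of bounded complexes that commutes with $\iota$ is also a $D$-quasi-isomorphism.

We shall use standard sheaf theory [15]. Sheaves of $C^\infty$-modules are soft, and manifolds have finite cohomological dimension. Thus a bounded complex of such sheaves computes its hypercohomology by its sections. Likewise, a stalkwise quasi-isomorphism between parity-graded complexes of such sheaves is a quasi-isomorphism on sections over every open set.

A bounded complex of sheaves $F$ on a manifold has a microsupport ${\rm SS}(F)$. This is a locally defined subset of the cotangent bundle, invariant under quasi-isomorphisms and shifts. We need only the following properties [15, Sections 5.1–5.4].

- **(M1)** In a distinguished triangle, the microsupport of each term lies in the union of the other two.
- **(M2)** ${\rm SS}(F)$ lies in the zero section if and only if the cohomology sheaves of $F$ are locally constant.
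- **(M3)** If $dg$ vanishes nowhere, the nonzero covectors in the microsupport of the constant sheaf on $\{g\le0\}$ are multiples of $dg$ at points where $g=0$.
- **(M4)** If $q$ is proper and $\zeta\in{\rm SS}(Rq_*F)$ is a covector at $p$, then $q^*\zeta\in{\rm SS}(F)$ at some point of $q^{-1}(p)$.

**The construction.** Let $X$ be any manifold, with sheaf of forms $\Omega$. Let $U=\operatorname{diag}(U_1,\dots,U_m):X\to{\rm U}(n)$ be smooth, and fix nonzero weights $\xi_1,\dots,\xi_m$.

A *window* on an open set $O\subset X$ is an interval $w=(a,b)$, with $-\pi<a<0<b<\pi$, such that $e^{ia}$ and $e^{ib}$ are never eigenvalues of $U$ on $O$. The eigenspaces with eigenphases in $w$ form a smooth vector bundle $E_w$ over $O$. On it we have the Hermitian operator $H=-i\log U$ and the closed cone
$$Q_w=\{v\in E_w:v^{\rm H}Hv\le0\}.$$
The torus $\mathbb T={\rm U}(1)^m$ acts on $E_w$ by one scalar on each block, and it preserves $Q_w$.

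Let $\mathcal C_w$ be the sheaf on $O$ of $\mathbb T$-invariant differential forms on the total space of $E_w$ whose support is proper over the base. Let $\mathcal C_w^0$ consist of the forms whose support misses $Q_w$. Both are $\Omega$-modules. Write $\iota_j$ for contraction with the vector field generating the $j$th circle, and put
$$\iota=\sum_j\xi_j^{-1}\iota_j,\qquad D=d-\iota.$$
Then $D$ is an odd derivation, and $D^2=0$ on invariant forms.

If $w'\subset w$ are windows, then $E_w=E_-\oplus E_{w'}\oplus E_+$, where $E_-$ and $E_+$ collect the eigenphases below and above $w'$. Define the *transition* $\mathcal C_w\to\mathcal C_{w'}$ by restricting a form to $E_-\oplus E_{w'}$ and integrating along $E_-$, with its complex orientation.

Transitions are $\Omega$-linear and commute with $d$ and $\iota$. They compose correctly by Fubini's theorem. They map $\mathcal C^0_w$ into $\mathcal C^0_{w'}$, because $E_-\oplus Q_{w'}\subset Q_w$. The intersection of two windows is a window, so we may take direct limits over shrinking windows and sheafify. This defines sheaves $\mathcal C^0\subset\mathcal C$ on all of $X$. Their stalks at $p$ are the direct limits of the stalks of $\mathcal C^0_w\subset\mathcal C_w$ over the windows near $p$.

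These sheaves are graded by parity. They have an integer grading if $\det U=e^{i\phi}$ for a given continuous $\phi:X\to\mathbf R$. To define it, choose real eigenphases $\theta_1,\dots,\theta_n$ of $U(p)$ with sum $\phi(p)$, and set
$$\nu(p,a)=\sum_{l=1}^n\left\lfloor\frac{a-\theta_l}{2\pi}\right\rfloor,\qquad\text{so that}\qquad\left|\nu(p,a)-\frac{na-\phi(p)}{2\pi}\right|\le n.\tag{3}$$
The integer $\nu(p,a)$ does not depend on the choice of the $\theta_l$. It is locally constant in $p$ where $e^{ia}$ is not an eigenvalue. For $a<a'$, the difference $\nu(p,a')-\nu(p,a)$ counts the eigenphases in $(a,a']$. Give an $l$-form in $\mathcal C_{(a,b)}$ the degree $l+2\nu(\cdot,a)$. Transitions preserve this degree.

The next lemma is a version of equivariant localization; compare [4, Chapter 7].

**Lemma 3.2** *The cohomology sheaf $\mathcal P$ of $(\mathcal C,D)$ is even and locally constant of rank one. A closed germ in $\mathcal C_w$ generates it exactly when the $0$-form part of its integral over the fibers is nonzero. The complex $(\mathcal C^0,D)$ is exact on stalks.*

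**Proof.** Integration over the fibers maps $\mathcal C_w$ to $\Omega$. It is a $d$-quasi-isomorphism, up to an even shift, by the Thom isomorphism and averaging over $\mathbb T$. It intertwines $\iota$ with zero. By Lemma 3.1 it identifies the $D$-cohomology of $\mathcal C_w$ with the constant sheaf $\mathbf C$.

We check that transitions induce isomorphisms. Trivialize $E_w$ locally, compatibly with the blocks and with $E_-\oplus E_{w'}\oplus E_+$. For a fiber coordinate $\rho_le^{i\varphi_l}$ in block $j$, put $x_l=\xi_j^{-1}$ and
$$\tau_l=x_l\chi(\rho_l)-\chi'(\rho_l)\,d\rho_l\wedge d\varphi_l,$$
where $\chi$ is smooth, has compact support, and equals $1$ near $0$. Then $D\tau_l=0$, the integral of $\tau_l$ is $2\pi$, and its restriction to the origin is $x_l\ne0$. So $\prod_l\tau_l$ is a generator, and the transition maps it to a nonzero multiple of the corresponding generator for $w'$. Passing to the direct limit proves the first two statements.

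For the last one, put $\lambda=\sum_l\bar x_l\rho_l^2\,d\varphi_l$. The $0$-form part of $D\lambda$ is $-\sum_l|x_l|^2\rho_l^2$. Thus $\mu=\lambda(D\lambda)^{-1}$ is defined off the zero section, and $D\mu=1$ there. The zero section lies in $Q_w$, so every closed germ $\omega$ in $\mathcal C_w^0$ equals $D(\mu\omega)$ with $\mu\omega\in\mathcal C_w^0$. $\square$

Put $\mathcal L=\mathcal C\otimes\mathcal P^{-1}$. Its $D$-cohomology sheaf is canonically $\mathbf C$, with generator $1$.

Forms can be pulled back along smooth maps $X'\to X$. Forms for two families $U'$ and $U''$ can be multiplied, in a common window, to give a form for $\operatorname{diag}(U',U'')$. Two blocks of equal weight can be regarded as one block. All three operations respect transitions and $D$, and they take generators to generators by Lemma 3.2. They therefore act on the sheaves $\mathcal L$ and preserve $1$.

Call a form *positive* if it is a sum of components of degrees $2,4,\dots$. A *normalized pair* $(\sigma,\eta)$ on an open set consists of an even section $\sigma$ of $\mathcal L$ and a closed form $\eta$ with components of degrees $3,5,\dots$, subject to two conditions:

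- $D\sigma=\eta\sigma$;
- if locally $\eta=d\beta$ with $\beta$ positive, then the closed section $e^{-\beta}\sigma$ represents $1$.

The second condition does not depend on $\beta$, by the Poincaré lemma. Pull-backs of normalized pairs are normalized, and so are products $(\sigma'\sigma'',\eta'+\eta'')$. If $\gamma$ is positive and $\kappa$ is an odd section, then
$$(e^\gamma\sigma,\ \eta+d\gamma)\quad\text{and}\quad(\sigma+(D-\eta)\kappa,\ \eta)\tag{4}$$
are again normalized pairs.

**Lemma 3.3** *There is a normalized pair on $X$, and the class $[\eta]$ does not depend on the pair.*

**Proof.** Let $(\sigma,\eta)$ and $(\sigma',\eta')$ be normalized pairs on the same open set. The map $\alpha\mapsto\alpha\sigma$ is a chain map
$$(\Omega,\ d+\eta-\eta')\longrightarrow(\mathcal L,\ D-\eta').$$
Locally write $\eta=d\beta$ and $\eta'=d\beta'$. Multiply the source by $e^{\beta-\beta'}$ and the target by $e^{-\beta'}$. The map becomes $\alpha\mapsto\alpha e^{-\beta}\sigma$ from $(\Omega,d)$ to $(\mathcal L,D)$, which is a quasi-isomorphism on stalks. Hence the original map is a quasi-isomorphism on sections. Since $(D-\eta')\sigma'=0$, there are an even form $\alpha$ and an odd section $\kappa$ with
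$$\sigma'=\alpha\sigma+(D-\eta')\kappa,\qquad d\alpha=(\eta'-\eta)\alpha.$$
Both pairs are normalized, so the $0$-form part of $\alpha$ is $1$. Thus $\gamma=\log\alpha$ is a positive form, and $\eta'-\eta=d\gamma$. This proves uniqueness.

Pairs with $\eta=0$ exist locally. Suppose that $(\sigma,\eta)$ is given on $O$ and $(\sigma',\eta')$ on $O'$. Take $\gamma$ as above on $O\cap O'$, and a partition of unity $f+f'=1$ on $O\cup O'$ subordinate to $O,O'$. Apply the first move in (4), with $f'\gamma$ on $O$ and with $-f\gamma$ on $O'$. After this, on the overlap we have $\eta'=\eta$ and $\sigma'=\sigma+(D-\eta)\kappa$ for a new $\kappa$. The sections
$$\sigma+(D-\eta)(f'\kappa)\quad\text{and}\quad\sigma'-(D-\eta')(f\kappa)$$
agree on the overlap, so they give a pair on $O\cup O'$.

This proves existence for compact $X$. In general, pull back a pair from a unitary group along each $U_j$, and take the product. $\square$

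**Proposition 3.4** *There are universal constants $a_k$ such that*
$$[\eta]=\sum_{k\ge1}a_k\sum_{j=1}^m\xi_j^k\,c_k(U_j).$$

**Proof.** By taking products, it suffices to treat one block, of weight $\xi$. Denote its class by $\eta_\xi(U)$. By Lemma 3.3 it is pulled back from the unitary group. So it is homotopy invariant and vanishes for constant $U$. It is also additive under block sums.

The maps $\operatorname{diag}(UU',I)$ and $\operatorname{diag}(U,U')$ are homotopic. Therefore $\eta_\xi(UU')=\eta_\xi(U)+\eta_\xi(U')$, and the universal class on ${\rm U}(p)$ is primitive. Its component of degree $2k+1$ is thus $a_k(\xi)c_k$. The coefficient can be taken independent of $p$, since $\eta_\xi(\operatorname{diag}(U,1))=\eta_\xi(U)$.

To find the dependence on $\xi$, take $X={\rm SU}(p)$ with $p>k$, and use the integer grading for $\phi=0$. Choose $s$ with $s^2=\xi$. Let $\Phi$ multiply elements of degree $l$ by $s^l$, both in $\mathcal C$ and in $\Omega$. Then
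$$\Phi\,(d-\iota_1)=s\,(d-\xi^{-1}\iota_1)\,\Phi .$$
So $\Phi$ identifies the sheaves $\mathcal L$ for the weights $1$ and $\xi$. It turns a normalized pair $(\sigma,\eta)$ for weight $1$ into the normalized pair $(\Phi\sigma,s^{-1}\Phi\eta)$ for weight $\xi$. In degree $2k+1$ this says that $a_k(\xi)=\xi^ka_k(1)$. $\square$

Now let $U:Y\to{\rm SU}(n)$ be as in Theorem 2.2. Apply the construction to $X=Y\times\mathbf R$ and the family $e^{-it}U(y)$, with $\phi=-nt$. Put
$$\mathcal S=(\mathcal C/\mathcal C^0)\otimes\mathcal P^{-1},$$
where $\mathcal P^{-1}$ is placed in degree zero. By (3), $\mathcal S$ is a bounded complex over $Y\times J$ for each bounded open interval $J$.

**Proposition 3.5** *If $U$ has no stationary eigenvector, then the complex of sections of $(\mathcal S,d)$ over $Y\times J$ is exact.*

**Proof.** All cohomology in this proof is taken with respect to $d$.

*Stalks.* Let $\varpi:E_w\to O$ be the projection. By averaging over $\mathbb T$, the complexes $\mathcal C_w$ and $\mathcal C^0_w$ compute the direct images with proper support of the constant sheaves on $E_w$ and $E_w\setminus Q_w$. So $\mathcal C_w/\mathcal C^0_w$ represents $R\varpi_!\mathbf C_{Q_w}$, with degrees raised by $2\nu(\cdot,a)$.

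Its stalk cohomology at $p$ is the compactly supported cohomology of the cone $Q_w(p)$. Let $F$ be the sum of the eigenspaces of $H(p)$ with nonpositive eigenvalues. Scaling the component in $F^\perp$ to zero is a proper deformation retraction of $Q_w(p)$ onto $F$. The stalk cohomology is therefore one-dimensional, and it is detected by integration over $F$. Its degree is $2\dim_{\mathbf C} F+2\nu(p,a)=2\nu(p,0)$.

Transitions commute with this integration, so they are quasi-isomorphisms on the quotients. It follows that $\mathcal S$ is locally quasi-isomorphic to a shift of $R\varpi_!\mathbf C_{Q_w}$. Moreover, by (3),
$$\text{the stalk cohomology of }\mathcal S\text{ at }(y,t)\text{ vanishes in degrees below }nt/\pi-2n.\tag{5}$$

*Microsupport.* We claim that ${\rm SS}(\mathcal S)$ contains no nonzero multiple of $dt$. On a small product neighborhood $O$, the subspace $E_w(y,t)$ does not depend on $t$. Let the columns of $V(y)$ be a smooth orthonormal basis of it. In this basis $H=M(y)-tI$, where $M$ is Hermitian and
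$$UV=Ve^{iM}.\tag{6}$$
Let $\Sigma$ be the unit sphere of the fiber, and let $q:O\times\Sigma\to O$ be the projection. Put $h(y,v)=v^{\rm H}M(y)v$ for $v\in\Sigma$. The complement of the zero section in $Q_w$ is $(0,\infty)\times\{h\le t\}$. Hence there is a distinguished triangle
$$Rq_*\mathbf C_{\{h\le t\}}[-1]\longrightarrow R\varpi_!\mathbf C_{Q_w}\longrightarrow\mathbf C_O\xrightarrow{+1}.$$

Suppose that the claim fails. By (M1)–(M4), $dt$ is then a multiple of $dh-dt$ at some point where $h=t$. Thus $dh=0$ there, which means that $Mv=tv$ and $v^{\rm H}(dM)v=0$. Put $z=Vv$, so that $Uz=e^{it}z$. Differentiate (6), and multiply by $z^{\rm H}$ on the left and by $v$ on the right. The two terms containing $dV$ cancel, and we obtain
$$z^{\rm H}(dU)z=v^{\rm H}d(e^{iM})v=ie^{it}\,v^{\rm H}(dM)v=0.$$
So $z$ is stationary, contrary to the assumption. The claim is proved.

*Vanishing.* The projection $f:Y\times\mathbf R\to\mathbf R$ is proper. By the claim, (M4) and (M2), applied over bounded intervals, every sheaf $R^lf_*\mathcal S$ is locally constant on $\mathbf R$. Its stalk at $t$ is $H^l(Y\times\{t\};\mathcal S)$. For fixed $l$ this vanishes for large $t$, by (5). Hence $Rf_*\mathcal S=0$, and the hypercohomology of $\mathcal S$ over $Y\times J$ vanishes. Since $\mathcal S$ consists of $C^\infty$-modules, its complex of sections is exact. $\square$

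**Proof of Theorem 2.2.** The families $e^{-it}U_j$ and $U_j$ on $Y\times\mathbf R$ are homotopic. By (2) and Proposition 3.4, a normalized pair $(\sigma,\eta)$ has $\eta=d\beta$ for a global positive form $\beta$. Thus $e^{-\beta}\sigma$ is a global $D$-closed section of $\mathcal L$ whose germs are nonzero in cohomology. Since $(\mathcal C^0,D)$ is exact on stalks, the same holds for its image in $\mathcal S$.

If there were no stationary eigenvector, then Proposition 3.5 and Lemma 3.1 would make this image $D$-exact over $Y\times(-1,1)$. This is a contradiction. $\square$

## 4 Rank-one decompositions with individual and coupled constraints

We first allow each term of a decomposition to have its own constraints.

**Theorem 4.1** *Let $Z\in\mathcal H^n$ be positive semidefinite of rank $r\geq 1$, and let $N\ge r$. For $j=1,\dots,N$, let $\mathcal F_j\subset\mathcal H^n$ be a set such that $AZA'=A'ZA$ for all $A,A'\in\mathcal F_j$. Then there is a decomposition $Z=\sum_{j=1}^Nz_jz_j^{\rm H}$ with*
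$$z_j^{\rm H}Az_j=\frac{A\bullet Z}{N}\quad\text{for all }A\in\mathcal F_j,\ j=1,\dots,N.$$

**Proof.** Write $Z=VV^{\rm H}$ with $V\in\mathbf C^{n\times r}$. The real span $\mathcal B_j$ of $V^{\rm H}\mathcal F_jV$ is commutative. In $\mathcal H^{rN}$ consider the Lie families
$$\mathcal A=\{\operatorname{diag}(X,\dots,X):X\in\mathcal H^r\},\qquad\mathcal B=\{\operatorname{diag}(B_1,\dots,B_N):B_j\in\mathcal B_j\}.$$
Let $\omega=e^{2\pi i/N}$ and $\Xi=\operatorname{diag}(\omega I,\omega^2I,\dots,\omega^NI)$. This matrix commutes with both families, and it balances the commutative family $\mathcal B$. For $\mathcal A$, the trace in (1) equals
$$\Big(\sum_{j=1}^N\omega^{jk}\Big)\operatorname{tr}S_{2k+1}(X_0,\dots,X_{2k}).$$
The first factor vanishes for $1\le k<N$, and the second for $k\ge r$. So $\Xi$ balances $\mathcal A$ as well.

Theorem 2.1 gives $u_1,\dots,u_N\in\mathbf C^r$ with $\sum_ju_ju_j^{\rm H}=NI$ and $u_j^{\rm H}Bu_j=\operatorname{tr}B$ for $B\in\mathcal B_j$. Take $z_j=Vu_j/\sqrt N$. $\square$

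A single matrix always satisfies the commutation condition, so we have the following.

**Corollary 4.2** *Let $Z\succeq0$ have rank at most $N$, and let $A_1,\dots,A_N\in\mathcal H^n$ be arbitrary. Then $Z=\sum_{j=1}^Nz_jz_j^{\rm H}$ with $z_j^{\rm H}A_jz_j=A_j\bullet Z/N$ for every $j$.*

For $Z=I$ and $N=r$, Theorem 4.1 has a geometric form. Given any $r$ orthonormal bases of $\mathbf C^r$, there is an orthonormal basis whose $j$th vector has all coordinates of modulus $1/\sqrt r$ in the $j$th given basis.

The condition $N\ge r$ is clearly necessary. For $r\ge2$ the theorem is also sharp in three other respects. Take $Z=I$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices on the first two coordinates.

- *No equation can be added when $N=r$.* In $(\mathbf{CP}^{r-1})^r$, the orthonormal bases form a compact submanifold of half dimension. So do the tuples satisfying the modulus conditions above. The group ${\rm U}(r)^r$ acts transitively, so for generic given bases the two submanifolds meet transversally, hence in a finite set. One further generic traceless form in $z_1$ vanishes nowhere on that set.
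- *Commuting families cannot be replaced by arbitrary pairs, for any $N$.* Give $\sigma_1,\sigma_2$ to the first $N-1$ terms, and $\sigma_3,\sigma_3^2$ to the last. By summation, all three Pauli forms vanish at $z_N$. So its first two coordinates are zero, contradicting $z_N^{\rm H}\sigma_3^2z_N=2/N$.
- *Corollary 4.2 fails over the reals.* Take $r=N=2$, $A_1=\sigma_3$ and $A_2=\sigma_1$.

Next we let each term take part in two decompositions. Graphs are finite and may have multiple edges, and $d_v$ denotes the degree of the vertex $v$.

**Theorem 4.3** *Let $G$ be a bipartite graph and let $r\ge2$. Suppose that there are nonzero complex numbers $\xi_e$, one for each edge, with*
$$\sum_{e\ni v}\xi_e^k=0\quad\text{for every vertex }v\text{ and }k=1,\dots,r-1.\tag{7}$$
*Then, for every choice of matrices $R_{ve}\in{\rm U}(r)$, there are unit vectors $z_e\in\mathbf C^r$ with*
$$\sum_{e\ni v}R_{ve}z_ez_e^{\rm H}R_{ve}^{\rm H}=\frac{d_v}{r}I\quad\text{for every vertex }v.\tag{8}$$

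**Proof.** We use block diagonal matrices with one $r\times r$ block for each edge. Let $\mathcal A$ consist of those whose block at $e$ is $R_{ve}^{\rm H}X_vR_{ve}+t_eI$. Here $v$ is the end of $e$ in the first vertex class, and $X_v\in\mathcal H^r$ and $t_e\in\mathbf R$ are arbitrary. Define $\mathcal B$ in the same way from the second class. Both are Lie families, and both commute with $\Xi=\operatorname{diag}(\xi_eI)$.

For $k\ge1$ we have
$$\operatorname{tr}S_{2k+1}(I,X_1,\dots,X_{2k})=\operatorname{tr}S_{2k}(X_1,\dots,X_{2k})=0,$$
because a cyclic shift of $2k$ letters is odd. So the scalars $t_e$ do not affect the trace in (1). That trace equals
$$\sum_v\Big(\sum_{e\ni v}\xi_e^k\Big)\operatorname{tr}S_{2k+1}(X_{v,0},\dots,X_{v,2k}),$$
where $v$ runs over one class. It vanishes by (7) for $k<r$, and by the Amitsur–Levitzki theorem for $k\ge r$.

Theorem 2.1 gives vectors $u_e$ with $u_e^{\rm H}u_e=r$ and $\sum_{e\ni v}R_{ve}u_eu_e^{\rm H}R_{ve}^{\rm H}=d_vI$. Take $z_e=u_e/\sqrt r$. $\square$

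Thus one solution of the scalar system (7) guarantees that the matrix system (8) is solvable for all unitary data.

**Corollary 4.4** *For a bipartite graph $G$, system (8) has a solution in unit vectors for all $R_{ve}\in{\rm U}(r)$ in each of the following cases:*

*(a) all degrees are divisible by the same integer $N\ge r$;*

*(b) $G$ is $3r(r+1)$-edge-connected;*

*(c) $r=2$ and $G$ has no bridge.*

*For $r=2$, the condition in (c) is also necessary.*

**Proof.** (a) Split each vertex into vertices of degree $N$. By König's theorem, the resulting graph has a proper edge coloring with $N$ colors. Use the $N$th roots of unity as colors. They satisfy (7).

(b) We use a theorem of Thomassen [20]. Let a bipartite graph be $(3l-2)$-edge-connected, and let $f$ be an integer function on its vertices whose sums over the two classes agree modulo $l$. Then the graph has a spanning subgraph with degrees congruent to $f$ modulo $l$.

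Take $l=r(r+1)$ and $f(v)=-rd_v$. The degrees in the subgraph are divisible by $r$, and those in its complement are divisible by $r+1$. Choose the $\xi_e$ on each of the two parts as in (a).

(c) Orient all edges from the first class to the second. Then (7) says that $\xi$ is a circulation. Every edge lies on a cycle, so a generic circulation has no zero entry.

For necessity, let $e$ be a bridge and take all $R_{ve}=I$. Add the traceless parts of (8) over the vertices on one side of $e$, with opposite signs for the two classes. This gives $z_ez_e^{\rm H}=I/2$, which is impossible. $\square$

For the complete bipartite graph, part (a) reads as follows. Given any $r^2$ matrices $R_{jk}\in{\rm U}(r)$, there is an $r\times r$ array of vectors $z_{jk}$ whose rows are orthonormal bases, while the columns of the array $R_{jk}z_{jk}$ are also orthonormal bases.

We remark that the lowest case of Theorem 4.3 concerns flows. For $r=2$, the matrices $2z_ez_e^{\rm H}-I$ can be identified with unit vectors in $\mathbf R^3$. Take $R_{ve}=I$, and let $G$ be a bridgeless graph with every edge subdivided once. Then (8) describes a unit vector flow, as in the conjecture of Jain discussed in [12].

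## 5 Low rank optimal solutions for complex SDP

Consider the problem
$$\text{(SDP)}\qquad\min\ C\bullet Z\quad\text{s.t.}\quad A_j\bullet Z=b_j,\ j=1,\dots,m,\quad Z\succeq0,$$
and suppose that it and its dual have a complementary pair of optimal solutions. The general rank bound of [13] is of order $\sqrt m$. Theorem 2.1 gives a bound that depends on the algebraic type of the constraints instead of their number.

Call $k\ge1$ an *order* of a Lie family if $\operatorname{tr}S_{2k+1}$ does not vanish identically on it.

**Theorem 5.1** *Let $Z^*=VV^{\rm H}$ be optimal for (SDP). Suppose that all the matrices $V^{\rm H}A_jV$ lie in $\mathcal A+\mathcal B$, where $\mathcal A$ and $\mathcal B$ are Lie families. If the positive integer $N$ divides no order of $\mathcal A$ or $\mathcal B$, then (SDP) has an optimal solution of rank at most $N$.*

**Proof.** Replace each member of $\mathcal A$ and $\mathcal B$ by the block sum of $N$ copies of it, and take $\Xi$ as in the proof of Theorem 4.1. The sum $\sum_j\omega^{jk}$ vanishes unless $N$ divides $k$, and in that case $k$ is not an order. So $\Xi$ balances both enlarged families.

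Theorem 2.1 gives $u_1,\dots,u_N$ such that $W=\frac1N\sum_ju_ju_j^{\rm H}$ satisfies $B\bullet W=\operatorname{tr}B$ for all $B\in\mathcal A+\mathcal B$. Hence $VWV^{\rm H}$ is feasible. Its range lies in that of $Z^*$, so it is complementary to the dual optimal solution. It is therefore optimal. $\square$

No balancing assumption is made here. Every order is an exponent of a simple ideal of the Lie algebra, because $\operatorname{tr}S_{2k+1}$ is a primitive invariant form [10]. All exponents are odd except in the types $A_l$ with $l\ge2$, $D_l$ with $l$ odd, and $E_6$. If these types do not occur in $\mathcal A$ or $\mathcal B$, then rank two suffices, however large the families are.

If a family is block diagonal with blocks of size at most $N$, then all its orders are less than $N$. Taking $C=0$ and $Z^*=I$ gives our last result.

**Corollary 5.2** *Given two orthogonal decompositions of $\mathbf C^n$ into subspaces of dimension at most $N$, there is a matrix $Z\succeq0$ of rank at most $N$ whose compression to each of these subspaces is the identity.*

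The bound is best possible as soon as one subspace has dimension $N$. The number of constraints can be of order $nN$, so counting them gives only a rank of order $\sqrt{nN}$. When all the subspaces have dimension $N$, the corollary is a block version of the Sinkhorn normal form. The case $N=1$ is in [14], and the case $n=2N$ is in [8]. We recall this equal-block statement as a conjecture of De Vos, Idel and De Baerdemacker, and make no claim of priority for it.
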